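\documentclass{amsart}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\hrule\hrule\hrule
\vspace{0.3cm}
\begin{center}
{\bf SHARP PETER-WEYL ENTROPIC UNCERTAINTY: THE LEAST LOSS AMONG COMPACT GROUPS OF UNBOUNDED DEGREE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.3cm}
\hrule\hrule\hrule
\vspace{0.5cm}

\textbf{Abstract}: In 2002, Krishna and Parthasarathy [\textit{Sankhy\={a} Ser. A}] obtained an entropic uncertainty principle for the Peter-Weyl bases of a finite group, and in 2024 K. Mahesh Krishna [\textit{arXiv:2405.08003}] carried their method to compact groups. Compared with the abelian case, the method loses the logarithm of the largest degree of an irreducible representation. It therefore gives nothing when the degrees are unbounded. We construct compact groups of unbounded degree, together with explicit Peter-Weyl bases, whose loss is finite and arbitrarily close to $1-\gamma=0.4227\ldots$, where $\gamma$ is Euler's constant. We prove that no Peter-Weyl basis of any compact group of unbounded degree has loss below $1-\gamma$. We also show that a group of unbounded degree has infinite loss if it is connected, Lie or totally disconnected. The main tool is a Hausdorff-Young inequality on compact connected abelian groups in which each affinely independent block of frequencies counts as a single coefficient.

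\vspace{0.3cm}
\hrule

\section{Introduction}
Let $G$ be a compact group with its Haar probability measure. Write $d_\pi$ for the degree of $\pi\in\widehat G$ and put $d(G)\coloneqq\sup_\pi d_\pi$. A choice of an orthonormal basis $\{e_i\}$ in the space of each $\pi$ gives matrix elements $\pi_{i,j}(x)=\langle\pi(x)e_j,e_i\rangle$ and an orthonormal basis
\begin{align*}
\cE=\{\sqrt{d_\pi}\,\pi_{i,j}:\pi\in\widehat G,\ 1\le i,j\le d_\pi\}
\end{align*}
of $\cL^2(G)$ \cite{FOLLAND}. We call $\cE$ a \textbf{Peter-Weyl basis}. A unit vector $f\in\cL^2(G)$ has the two \textbf{Shannon entropies}
\begin{align*}
S(f)\coloneqq-\int\limits_G|f|^2\log|f|^2\in[-\infty,0],\qquad
S_\cE(f)\coloneqq-\sum_{e\in\cE}|\langle f,e\rangle|^2\log|\langle f,e\rangle|^2\in[0,\infty].
\end{align*}
Logarithms are natural and $0\log0=0$. The \textbf{loss} $L(G,\cE)$ is the least $L\in[0,\infty]$ such that
\begin{align*}
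S(f)+S_\cE(f)\ge-L\quad\text{for all unit vectors $f$ with $S_\cE(f)<\infty$.}
\end{align*}

In 1957, Hirschman showed that differentiating the Hausdorff-Young inequality produces an entropy inequality \cite{HIRSCHMAN}. For abelian $G$ his argument gives loss zero. In 1988, Maassen and Uffink treated any two orthonormal bases of a finite dimensional space in terms of their largest overlap \cite{MU}. In 2002, Krishna and Parthasarathy extended this to quantum measurements and drew the following consequence, which we state in our normalization.

\begin{theorem}\cite{KP} (\textbf{Krishna-Parthasarathy Principle for Finite Groups})\label{KPT}
Every Peter-Weyl basis $\cE$ of a finite group $G$ satisfies $L(G,\cE)\le\log d(G)$.
\end{theorem}

In 2024, K. Mahesh Krishna obtained the overlap bound for operator-valued frames (see also the earlier work of Frank and Lieb \cite{FL}). A weakly measurable family $\{A_\alpha\}_{\alpha\in\Omega}$ of bounded operators $\mathcal H\to\mathcal H_0$ is a continuous operator-valued Parseval frame if $\alpha\mapsto\|A_\alpha h\|^2$ is a probability density for each unit vector $h$. The entropy of this density is denoted by $S_A(h)$.

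\begin{theorem}\cite{KRISHNA} (\textbf{Continuous Krishna-Parthasarathy Principle})\label{CKP}
Two such frames $\{A_\alpha\}$, $\{B_\beta\}$, indexed by finite measure spaces, satisfy
\begin{align*}
S_A(h)+S_B(h)\ge-2\log\sup_{\alpha,\beta}\|B_\beta A_\alpha^*\|
\end{align*}
at every unit vector $h$ which none of the operators annihilates.
\end{theorem}

In \cite{KRISHNA} this is applied to a Peter-Weyl basis and a group-frame. The basic group-frame consists of the evaluations $B_xf=f(x)$ on the span of the matrix elements of finitely many representations. Its overlap with $\sqrt{d_\pi}\,\pi_{i,i}$ at the identity is $\sqrt{d_\pi}$, however the bases are chosen. So the overlap method gives exactly
\begin{align}\label{OLD}
L(G,\cE)\le\log d(G)
\end{align}
for compact groups, and this is empty when $d(G)=\infty$. The principle of Crann and Kalantar \cite{CK} (see also \cite{YOUN}) holds on all compact groups, but it measures the Fourier side by a von Neumann entropy. Converted to $S_\cE$, it loses the average of $\log d_\pi$ over the spectrum of $f$, which is again unbounded. This leaves two questions.
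\begin{enumerate}
\item Can a Peter-Weyl basis have finite loss when $d(G)=\infty$?
\item How far below $\log d(G)$ can the loss be when $d(G)$ is large?
\end{enumerate}
Our main theorem answers both. Throughout, $\gamma$ is Euler's constant.

\begin{theorem}(\textbf{Sharp Peter-Weyl Entropic Uncertainty Principle})\label{MAIN}
\begin{enumerate}[\upshape(i)]
\item For each prime $p$ there are a metrizable metabelian compact group $G_p$ with $d(G_p)=\infty$ and a Peter-Weyl basis $\cE_p$ of $G_p$ such that
\begin{align*}
L(G_p,\cE_p)\le\log72,\qquad\lim_{p\to\infty}L(G_p,\cE_p)=1-\gamma.
\end{align*}
\item For each $\varepsilon>0$ there is $D$ such that $L(G,\cE)\ge1-\gamma-\varepsilon$ for every compact group $G$ with $d(G)\ge D$ and every Peter-Weyl basis $\cE$.
\item If $d(G)=\infty$ and $G$ is connected, Lie or totally disconnected, then $L(G,\cE)=\infty$ for every Peter-Weyl basis $\cE$.
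\end{enumerate}
In particular,
\begin{align*}
\inf\{L(G,\cE):d(G)=\infty\}=\lim_{D\to\infty}\inf\{L(G,\cE):d(G)\ge D\}=1-\gamma.
\end{align*}
\end{theorem}

We know of no earlier example of finite loss with $d(G)=\infty$. The constant $1-\gamma$ equals $\mathbb E|g|^2\log|g|^2$ for a standard complex Gaussian $g$. It is also the limiting entropy defect of two independent Haar-random bases of $\mathbb C^N$. Adamczak, Lata\l a, Pucha\l a and \.Zyczkowski showed that this defect is bounded with high probability \cite{ALPZ}, and Adamczak, Bednorz, Bednorz and Godlewski recently found its limit \cite{ABBG}. As in \cite{ABBG}, we treat the few large coefficients of a vector separately from the others. Our bases are explicit, however, and additive combinatorics takes the place of concentration of measure.

Section \ref{BLOCKS} proves an uncertainty principle for projections of arbitrarily large rank on compact connected abelian groups. Section \ref{EXAMPLE} applies it to the groups $G_p$, and Section \ref{LOWER} proves the lower bounds.

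\section{Entropic Uncertainty Principle for Independent Blocks}\label{BLOCKS}
The conjugate exponent of $q$ is written $q'$, and $S(f)$ is defined as above on any probability space. In this section $T$ is a compact connected abelian group. Its dual $\Lambda$ is torsion-free. We write $\Lambda$ additively and regard it as a subset of $\Lambda\otimes\mathbb R$. The value of $a\in\Lambda$ at $t\in T$ is written $t^a$.

We first recall two tools. One is the differentiation argument of Hirschman \cite{HIRSCHMAN}.

\begin{lemma}\label{DIFF}
Let $\{\mathcal H_j\}$ be mutually orthogonal spaces of bounded functions on a probability space, and let $2<q\le\infty$. Suppose that $\|\sum f_j\|_q\le N(\sum\|f_j\|_2^{q'})^{1/q'}$ for all finite sums with $f_j\in\mathcal H_j$. Then such sums satisfy
\begin{align}\label{INTERP}
\Big\|\sum f_j\Big\|_r\le N^\theta\Big(\sum\|f_j\|_2^{r'}\Big)^{1/r'},\qquad\frac1r=\frac{1-\theta}2+\frac\theta q,\quad0\le\theta\le1.
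\end{align}
Moreover, if a finite or infinite sum $f=\sum f_j$ is a unit vector and $H\coloneqq-\sum\|f_j\|_2^2\log\|f_j\|_2^2$ is finite, then
\begin{align*}
S(f)+H\ge-\Big(\frac12-\frac1q\Big)^{-1}\log N.
\end{align*}
\end{lemma}
\begin{proof}
Discard the zero terms and apply the Riesz-Thorin theorem to $c\mapsto\sum c_jf_j/\|f_j\|_2$. This gives (\ref{INTERP}). For a finite sum of norm one, both sides of (\ref{INTERP}) equal $1$ at $\theta=0$. Comparing their logarithmic derivatives there gives
\begin{align*}
-\Big(\frac12-\frac1q\Big)S(f)\le\log N+\Big(\frac12-\frac1q\Big)H.
\end{align*}
For an infinite sum, take normalized partial sums converging almost everywhere. Their discrete entropies tend to $H$, and Fatou's lemma applies because $x\log x\ge-1/e$.
\end{proof}

The other tool is a form of the radial isotropic position of Barthe \cite{BARTHE} and Forster \cite{FORSTER}; compare \cite[Theorem 1.4]{DH}. We include the usual variational proof. For nonzero vectors of a Euclidean space, put
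\begin{align*}
\kappa(u,v)\coloneqq\frac{|\langle u,v\rangle|}{|u|\,|v|}.
\end{align*}

\begin{lemma}\label{BF}
Let $E_1,\dots,E_m$ be disjoint subsets of $\mathbb R^n$, each linearly independent. Let $\omega_1,\dots,\omega_m>0$ and $W>\sum\omega_j$. Then there is an inner product on $\mathbb R^n$ for which
\begin{align*}
\sum_{j=1}^m\omega_j\sum_{a\in E_j}\kappa(a,v)^2\le W,\quad\forall v\ne0.
\end{align*}
\end{lemma}
\begin{proof}
We may take $W=1$. Put $\omega_a=\omega_j$ for $a\in E_j$. For real numbers $y_a$, $a\in\bigcup E_j$, define
\begin{align*}
M(y)\coloneqq I+\sum_ae^{y_a}aa^{\mathsf T},\qquad\Phi(y)\coloneqq\log\det M(y)-\sum_a\omega_ay_a.
\end{align*}
By the Cauchy-Binet formula, $\det M(y)$ is a combination with positive coefficients of the terms $\exp(\sum_{a\in A}y_a)$, where $A$ runs over the linearly independent subsets of $\bigcup E_j$, including the empty set. With $\mu(y)\coloneqq\max_j\sum_{a\in E_j}y_a^+$, it follows that
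\begin{align*}
\Phi(y)\ge\Big(1-\sum_j\omega_j\Big)\mu(y)+\sum_a\omega_ay_a^--C
\end{align*}
for a constant $C$. Hence $\Phi$ attains its minimum. At a minimum, $e^{y_a}a^{\mathsf T}M^{-1}a=\omega_a$ for every $a$. Take $\langle u,v\rangle=u^{\mathsf T}M^{-1}v$. Then
\begin{align*}
\sum_a\omega_a\frac{\langle a,v\rangle^2}{|a|^2}=v^{\mathsf T}M^{-1}(M-I)M^{-1}v\le|v|^2.
\end{align*}
\end{proof}

The next theorem is a weighted, analytic relative of Freiman's dimension lemma. The idea of rescaling a configuration in order to exploit its many short linear dependencies comes from work on Sylvester-Gallai theorems \cite{DSW,DH}, and \cite{DSW} derives a variant of Freiman's lemma in that way.

\begin{theorem}(\textbf{Uncertainty Principle for Independent Blocks})\label{BLOCK}
Let $\{E_j\}$ be a partition of $\Lambda$ into finite affinely independent sets, and let $P_j$ be the projection of $\cL^2(T)$ onto the functions with spectrum in $E_j$. Then every trigonometric polynomial $f$ satisfies
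\begin{align}\label{HY4}
\|f\|_4^4\le36\Big(\sum_j\|P_jf\|_2^{4/3}\Big)^3.
\end{align}
Consequently $S(f)+S_P(f)\ge-\log36$ for every unit vector $f\in\cL^2(T)$ for which $S_P(f)\coloneqq-\sum\|P_jf\|_2^2\log\|P_jf\|_2^2$ is finite.
\end{theorem}

For comparison, the overlap method gives the lower bound $-\log\sup_j|E_j|$ here.

\begin{proof}
Discard the blocks with $P_jf=0$. Put $\omega_j=\|P_jf\|_2^{4/3}$ and normalize $f$ so that $\sum\omega_j=1$. For $a\in E_j$, write $\omega_a=\omega_j$ and
\begin{align*}
F(a)\coloneqq|\widehat f(a)|=\omega_a^{3/4}u_a,\qquad\text{so that}\qquad\sum_a\omega_au_a^2=1.
\end{align*}
Lift each $a$ to $(a,1)\in(\Lambda\otimes\mathbb R)\oplus\mathbb R$. Each lifted block is linearly independent. Fix $W>1$, apply Lemma \ref{BF} in the span of the lifted blocks, and write $\kappa(a,b)$ for the value of $\kappa$ on the lifts. Then $\sum_b\omega_b\kappa(a,b)^2\le W$ for every $a$. Define
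\begin{align}\label{RR}
r_\pm(x)\coloneqq\sum_{a\pm b=x}F(a)F(b),\qquad R_\pm(x)\coloneqq\sum_{a\pm b=x}F(a)F(b)\kappa(a,b),
\end{align}
and
\begin{align*}
Q(F)\coloneqq\sum_{a+b=a'+b'}F(a)F(b)F(a')F(b')=\|r_+\|_2^2=\|r_-\|_2^2.
\end{align*}
Expanding the fourth power shows that $\|f\|_4^4\le Q(F)$.

If $a+b=a'+b'$, the four lifts are linearly dependent, so the Gram matrix of the normalized lifts is singular. By Gershgorin's theorem,
\begin{align}\label{SIX}
1\le\kappa(a,b)+\kappa(a',b')+\kappa(a,a')+\kappa(a,b')+\kappa(b,a')+\kappa(b,b').
\end{align}
Multiplying by $F(a)F(b)F(a')F(b')$ and summing, we obtain
\begin{align}\label{QR}
Q(F)\le2\langle R_+,r_+\rangle+4\langle R_-,r_-\rangle.
\end{align}
Next,
\begin{align*}
\|R_\pm\|_2^2=\sum_{a\pm b=a'\pm b'}F(a)F(b)F(a')F(b')\kappa(a,b)\kappa(a',b').
\end{align*}
The summand is the geometric mean of the four numbers
\begin{align*}
&(\omega_au_a^2)(\omega_{a'}u_{a'}^2)\,\omega_b\kappa(a,b)^2,&&(\omega_au_a^2)(\omega_{a'}u_{a'}^2)\,\omega_{b'}\kappa(a',b')^2,\\
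&(\omega_bu_b^2)(\omega_{b'}u_{b'}^2)\,\omega_a\kappa(a,b)^2,&&(\omega_bu_b^2)(\omega_{b'}u_{b'}^2)\,\omega_{a'}\kappa(a',b')^2.
\end{align*}
Each number involves only three of the variables, and these determine the fourth. So each has sum at most $W$, and $\|R_\pm\|_2^2\le W$ by the arithmetic-geometric mean inequality. Now (\ref{QR}) gives $Q(F)\le6\sqrt{WQ(F)}$. Letting $W\to1$ proves (\ref{HY4}). The entropy inequality follows from Lemma \ref{DIFF} with $q=4$.
\end{proof}

To identify the sharp constant we also need a central limit theorem for sums over orbits.

\begin{definition}
An action of a group on $\Lambda$ by automorphisms has \textbf{type $(\nu,\ell)$} if every orbit $O\ne\{0\}$ is finite, has at least $\nu$ elements, and is a union of at most $\ell$ linearly independent sets. An \textbf{orbit sum} is a function
\begin{align*}
h(t)=|O|^{-1/2}\sum_{a\in O}\epsilon_at^a,\qquad O\ne\{0\}\text{ an orbit},\quad|\epsilon_a|=1.
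\end{align*}
\end{definition}

\begin{lemma}\label{WICK}
For an action of type $(\nu,\ell)$, any orbit sums $h_1,\dots,h_s$ satisfy
\begin{align*}
\bigg|\int\limits_Th_1\cdots h_s-\sum_{\mathcal P}\prod_{\{i,j\}\in\mathcal P}\int\limits_Th_ih_j\bigg|\le C_s\ell^s\nu^{-1/2}.
\end{align*}
Here $\mathcal P$ runs over the partitions of $\{1,\dots,s\}$ into pairs, and $C_s$ depends only on $s$.
\end{lemma}
\begin{proof}
The value of $C_s$ may change from line to line. Let $O_i$ be the orbit of $h_i$, and put $n_i=|O_i|$ and $\Pi=\prod\sqrt{n_i}$. A \emph{solution} is a tuple $(a_i)\in\prod O_i$ with $\sum a_i=0$. A pair $\{i,j\}$ \emph{cancels} if $a_i+a_j=0$.

We claim that at most $C_s\ell^s\nu^{-1/2}\Pi$ solutions have no cancelling pair. For $s\le2$ there are none, so let $s\ge3$. The set $\bigcup O_i$ is a disjoint union of at most $s\ell$ linearly independent sets. Apply Lemma \ref{BF} in its span, with all weights $1$ and $W=2s\ell$. Write $u\sim v$ if $\kappa(u,v)\ge1/(2s)$. For each $v\ne0$, at most $K\coloneqq8s^3\ell$ elements $a\in\bigcup O_i$ satisfy $a\sim v$.

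We reveal a solution in steps. Let $I$ be the set of unrevealed indices, and suppose that $|I|\ge3$. The vector $v=\sum_{j\in I}a_j$ is determined by the revealed entries. Choose $i\in I$ with $|a_i|$ largest. There are two cases.
\begin{enumerate}[\upshape(a)]
\item Some $j\in I\setminus\{i\}$ has $a_i\sim a_j$. We reveal $a_i$ and $a_j$. There are at most $K\min(n_i,n_j)\le K\sqrt{n_in_j}$ possibilities.
\item There is no such $j$. Then $\langle a_i,v\rangle>|a_i|^2/2$. Since $|v|\le s|a_i|$, we get $v\ne0$ and $a_i\sim v$. We reveal $a_i$. There are at most $K\le K\sqrt{n_i}$ possibilities.
\end{enumerate}
After at most $s-2$ steps, one or two indices remain. If $I=\{i\}$, then $a_i$ is determined, and $1\le\nu^{-1/2}\sqrt{n_i}$. If $I=\{i,j\}$, then $a_i+a_j=v$ is determined and nonzero. Let $r(x)$ count the pairs in $O_i\times O_j$ with sum $x$, and let $D_i=\sum_{a\in O_i}t^a$. A sum of $k$ linearly independent characters has fourth moment at most $2k^2$, so $\|D_i\|_4^4\le2\ell^2n_i^2$. Since $r$ is invariant and the orbit of $v$ has at least $\nu$ elements,
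\begin{align*}
\nu\,r(v)^2\le\sum_xr(x)^2=\|D_iD_j\|_2^2\le2\ell^2n_in_j.
\end{align*}
Thus the last pair has at most $\sqrt2\,\ell\nu^{-1/2}\sqrt{n_in_j}$ possibilities. The number of sequences of cases and indices is bounded in terms of $s$, and the claim follows.

Now $\Pi\int h_1\cdots h_s$ is a sum of unimodular numbers, one for each solution. The sum over $\mathcal P$, multiplied by $\Pi$, is the same sum with each solution counted $k$ times, where $k$ is the number of $\mathcal P$ all of whose pairs cancel. As $k\le C_s$, it suffices to count the solutions with $k\ne1$.

A given cancelling pair $\{i,j\}$ has at most $\sqrt{n_in_j}$ possible values. If $k=0$, removing a maximal family of disjoint cancelling pairs leaves a nonempty solution with no cancelling pair. By the claim, there are at most $C_s\ell^s\nu^{-1/2}\Pi$ solutions with $k=0$. If two different partitions $\mathcal P,\mathcal P'$ both cancel, then a pair of $\mathcal P'$ joins two pairs of $\mathcal P$, so the values on one of these determine the values on the other. Hence there are at most $C_s\Pi/\nu$ solutions with $k\ge2$.
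\end{proof}

The conjugate of an orbit sum is an orbit sum, and the sum over $\mathcal P$ is Wick's formula for Gaussian moments. Passing to a subsequence along which the coefficients and covariances converge, we obtain the following from the method of moments.

\begin{corollary}\label{CLT}
Consider a sequence of actions of types $(\nu,\ell)$ with $\nu\to\infty$ and $\ell=O(\log\nu)$. For each action take $m$ linear combinations of orbit sums, where $m$ is fixed and both the number of terms and the coefficients are uniformly bounded. Along a subsequence, these $m$-tuples converge in distribution to a centered Gaussian vector in $\mathbb C^m=\mathbb R^{2m}$, and the expectations of all continuous functions of polynomial growth converge.
\end{corollary}

\section{Peter-Weyl Entropic Uncertainty Principle with Unbounded Degrees}\label{EXAMPLE}
Let $p$ be a prime, let $\Z_p$ be the group of $p$-adic integers, and let $\zeta_n=e^{2\pi i/n}$. Put
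\begin{align*}
\Lambda_p\coloneqq\bigoplus_{k\ge1}\Z[\zeta_{p^k}],
\end{align*}
and let $x\in\Z_p$ act on the $k$th summand as multiplication by $\zeta_{p^k}^x$. The dual $T_p$ of $\Lambda_p$ is a countable product of circles, on which $\Z_p$ acts by $(x\cdot t)^a=t^{(-x)\cdot a}$. Our group is
\begin{align*}
G_p\coloneqq T_p\rtimes\Z_p,\qquad(t,x)(t',x')=(t\,(x\cdot t'),\,x+x').
\end{align*}
It is compact, metrizable and metabelian.

Let $n_a$ be the size of the orbit of $a\in\Lambda_p$. If the last nonzero component of $a$ is the $k$th, then $a$ has stabilizer $p^k\Z_p$ and $n_a=p^k$. Looking at this component shows that any $\varphi(p^k)\ge p^k/2$ consecutive elements of the orbit are linearly independent. So the action has type $(p,2)$.

Fix a representative $a$ of each orbit, including $a=0$. For a character $\xi$ of $\Z/n_a\Z$, define
\begin{align*}
J_{a,\xi}(t)\coloneqq n_a^{-1/2}\sum_{y\bmod n_a}\xi(y)\,t^{y\cdot a}.
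\end{align*}
These functions form an orthonormal basis of $\cL^2(T_p)$. Apart from the constant function, they are orbit sums.

\begin{lemma}\label{PW}
The functions $(t,x)\mapsto J_{a,\xi}(t)\psi(x)$, with $\psi\in\widehat{\Z_p}$, form a Peter-Weyl basis $\cE_p$ of $G_p$. The degrees of $G_p$ are $1,p,p^2,\dots$.
\end{lemma}
\begin{proof}
Given a representative $a$ and a character $\eta$ of $n_a\Z_p$, let $V\subset\cL^2(\Z_p)$ consist of the functions with $u(y+z)=\eta(z)u(y)$ for all $z\in n_a\Z_p$. The formula
\begin{align*}
(\pi(t,x)u)(y)\coloneqq t^{y\cdot a}u(y-x)
\end{align*}
defines a unitary representation of degree $n_a$ on $V$. It is irreducible, because $T_p$ acts with $n_a$ distinct weights and $\Z_p$ permutes the weight spaces transitively. The $n_a$ characters of $\Z_p$ which extend $\eta$ form an orthonormal basis of $V$. For two of them,
\begin{align*}
\sqrt{n_a}\,\langle\pi(t,x)\psi_1,\psi_2\rangle=J_{a,\psi_1\overline{\psi_2}}(t)\,\overline{\psi_1(x)}.
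\end{align*}
As $a,\eta,\psi_1,\psi_2$ vary, each function in the statement occurs exactly once. These functions form an orthonormal basis of $\cL^2(G_p)$, so the representations are inequivalent and exhaust $\widehat{G_p}$.
\end{proof}

For finitely supported $c$, put $Uc\coloneqq\sum c_{a,\xi}J_{a,\xi}$. For a trigonometric polynomial $g$ on $T_p$, let $g_O$ be its part with spectrum in the orbit $O$. Split each nonzero orbit into two linearly independent blocks, and keep $\{0\}$ as a block. Since $\alpha^{4/3}+\beta^{4/3}\le2^{1/3}(\alpha^2+\beta^2)^{2/3}$ for $\alpha,\beta\ge0$, Theorem \ref{BLOCK} and (\ref{INTERP}) give
\begin{align}\label{ORB}
\|g\|_4^4\le72\Big(\sum_O\|g_O\|_2^{4/3}\Big)^3,\qquad\|g\|_3\le72^{1/6}\Big(\sum_O\|g_O\|_2^{3/2}\Big)^{2/3}.
\end{align}
In particular $\|Uc\|_4^4\le72\|c\|_{4/3}^4$. For large $p$, the invariance of the orbits improves this estimate.

\begin{proposition}\label{REFINED}
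Every finitely supported $c$ satisfies
\begin{align*}
\|Uc\|_4^4\le3\|c\|_2^4+400\,p^{-1/8}\|c\|_{4/3}^4.
\end{align*}
\end{proposition}
\begin{proof}
Let $\|c\|_{4/3}=1$ and $f=Uc$. We bound $\|f\|_4^4$ by $Q(|\widehat f|)$. Call a quadruple with $a+b=a'+b'$ trivial if $a+b=0$, $a=a'$ or $a=b'$. The trivial quadruples contribute at most $3\|\widehat f\|_2^4=3\|c\|_2^4$. Let $Q^*$ denote the part of $Q$ coming from the other quadruples.

The set of nontrivial quadruples is invariant under $\Z_p$. Averaging over $\Z_p$ and using H\"older's inequality gives
\begin{align*}
Q^*(|\widehat f|)\le Q^*(F),\qquad\text{where}\qquad F(a)\coloneqq\bigg(\int\limits_{\Z_p}|\widehat f(y\cdot a)|^4\,dy\bigg)^{1/4}.
\end{align*}
For a representative $a$ we have $\sqrt{n_a}\,\widehat f(y\cdot a)=\sum_\xi c_{a,\xi}\xi(y)$. The Hausdorff-Young inequality on $\Z/n_a\Z$ therefore gives $\sqrt{n_a}\,F(a)\le(\sum_\xi|c_{a,\xi}|^{4/3})^{3/4}$. So we can write
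\begin{align*}
F(a)=n_a^{-1/2}\omega_a^{3/4},\quad\forall a\in\Lambda_p,
\end{align*}
where $\omega_a$ has a constant value $\omega_O$ on each orbit $O$ and $\sum_O\omega_O\le1$. By (\ref{ORB}), applied to $\sum F(a)t^a$, we have $Q(F)\le72$.

Apply Lemma \ref{BF} with $W=3$ to the lifted blocks of the orbits with $\omega_O>0$, giving each block of $O$ the weight $\omega_O$. Then $\sum_b\omega_b\kappa(a,b)^2\le3$. Define $r_\pm$ and $R_\pm$ by (\ref{RR}), and let $H_\pm$ be $r_\pm$ with its value at $0$ replaced by zero. Summing (\ref{SIX}) over the nontrivial quadruples gives
\begin{align}\label{QSTAR}
Q^*(F)\le2\langle R_+,H_+\rangle+4\langle R_-,H_-\rangle.
\end{align}
Put $A(a)=n_a^{-1/2}\omega_a^{2/3}$, so that $F(a)=(n_a^{-1/2}\omega_a)^{1/4}A(a)^{3/4}$. By H\"older's inequality,
\begin{align*}
\langle R_\pm,H_\pm\rangle\le\bigg(\sum_{a,b}\frac{\omega_a\omega_b}{\sqrt{n_an_b}}\,\kappa(a,b)^4\bigg)^{1/4}\bigg(\sum_{a,b}A(a)A(b)H_\pm(a\pm b)^{4/3}\bigg)^{3/4}.
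\end{align*}
Since $(n_an_b)^{-1/2}\le(n_a^{-1}+n_b^{-1})/2$ and $\kappa\le1$, the first sum is at most
\begin{align*}
\sum_a\frac{\omega_a}{n_a}\sum_b\omega_b\kappa(a,b)^2\le3.
\end{align*}
By orthogonality and H\"older's inequality on $T_p$, the second sum is at most $\|g\|_3^2\|h\|_3$, where $g=\sum A(a)t^a$ and $h=\sum H_\pm(a)^{4/3}t^a$. We have $\|g_O\|_2^{3/2}=\omega_O$. The function $H_\pm$ is constant on orbits and vanishes at $0$, so
\begin{align*}
\sum_O\|h_O\|_2^{3/2}=\sum_{a\ne0}n_a^{-1/4}H_\pm(a)^2\le p^{-1/4}Q(F)\le72\,p^{-1/4}.
\end{align*}
Thus (\ref{ORB}) bounds the second sum by $72^{7/6}p^{-1/6}$. Substituting in (\ref{QSTAR}),
\begin{align*}
Q^*(F)\le6\cdot3^{1/4}\cdot72^{7/8}\,p^{-1/8}\le400\,p^{-1/8}.
\end{align*}
\end{proof}

We shall use the following inequality twice. Let $q\ge2$, let $\psi$ run over finitely many characters of a compact abelian group, and let $g_\psi$ be functions on another probability space. The classical Hausdorff-Young inequality followed by Minkowski's inequality gives
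\begin{align}\label{TENSOR}
\Big\|\sum_\psi g_\psi\otimes\psi\Big\|_q\le\Big\|\Big(\sum_\psi|g_\psi|^{q'}\Big)^{1/q'}\Big\|_q\le\Big(\sum_\psi\|g_\psi\|_q^{q'}\Big)^{1/q'}.
\end{align}
Let $m_q\coloneqq(\int_0^\infty x^{q/2}e^{-x}\,dx)^{1/q}$ be the $\cL^q$ norm of a standard complex Gaussian. Although $\cE_p$ is not uniformly bounded, it obeys a Hausdorff-Young inequality.

\begin{theorem}(\textbf{Hausdorff-Young Inequality for $\cE_p$})\label{HY}
Let $N_p(q)$ be the least constant such that
\begin{align*}
\Big\|\sum_{e\in\cE_p}c_e\,e\Big\|_{\cL^q(G_p)}\le N_p(q)\,\|c\|_{q'}
\end{align*}
for all finitely supported $c$. Then $N_p(q)\le72^{1/4}$ for $2\le q\le4$, and
\begin{align*}
\limsup_{p\to\infty}N_p(q)\le m_q,\quad\forall\,2<q<4.
\end{align*}
\end{theorem}
\begin{proof}
By Lemma \ref{PW} and (\ref{TENSOR}), $N_p(q)$ is at most the norm of $U:\ell^{q'}\to\cL^q(T_p)$. So the first assertion follows from (\ref{ORB}) and interpolation.

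Fix $2<q<4$ and $0<\delta<1$. For each odd $p$ take any finitely supported $c$ with $\|c\|_{q'}=1$. Write $c=c^{(1)}+c^{(2)}$, where $c^{(1)}$ consists of the entries of modulus greater than $\delta$.

We first treat the small entries. For $0\le\operatorname{Re}z\le1$, define entrywise
\begin{align*}
c(z)\coloneqq\operatorname{sgn}(c^{(2)})\,|c^{(2)}|^{q'(2+z)/4}.
\end{align*}
Then $c(\theta)=c^{(2)}$ for $\theta=2-4/q$. On $\operatorname{Re}z=0$ we have $\|Uc(z)\|_2\le1$. On $\operatorname{Re}z=1$ we have $\|c(z)\|_{4/3}\le1$ and $\|c(z)\|_2^4\le\delta^{q'}\le\delta$. Proposition \ref{REFINED} and the three lines argument in the proof of the Riesz-Thorin theorem give
\begin{align}\label{SMALL}
\|Uc^{(2)}\|_q\le(3\delta+400\,p^{-1/8})^{\theta/4}.
\end{align}

There are at most $\delta^{-2}$ large entries. A nonzero orbit $O$ has odd size and negation has no nonzero fixed point, so $O\ne-O$. Call one orbit of each pair $\{O,-O\}$ positive and the other negative. Write
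\begin{align*}
Uc^{(1)}=w_p+X_p+Y_p,
\end{align*}
where $w_p$ is constant, $X_p$ has its spectrum in the positive orbits, and $Y_p$ has its spectrum in the negative orbits. Then
\begin{align*}
\int X_p^2=\int Y_p^2=\int X_p\overline{Y_p}=0,\qquad|w_p|^{q'}+\|X_p\|_2^{q'}+\|Y_p\|_2^{q'}\le1.
\end{align*}
By Corollary \ref{CLT}, every sequence of primes tending to infinity has a subsequence along which $w_p\to w$, the pair $(X_p,Y_p)$ converges in distribution to a centered Gaussian pair $(X,Y)$, and $\|Uc^{(1)}\|_q\to\|w+X+Y\|_q$. The displayed relations pass to the limit. Hence, for $|z|=1$, the pair $(zX,\overline zY)$ has the same covariances and the same law as $(X,Y)$. In particular $\|X\|_q=m_q\|X\|_2$ and $\|Y\|_q=m_q\|Y\|_2$. Apply (\ref{TENSOR}) to the characters $1,z,\overline z$ of the circle. Since $m_q\ge1$, we get
\begin{align*}
\|w+X+Y\|_q\le\big(|w|^{q'}+\|X\|_q^{q'}+\|Y\|_q^{q'}\big)^{1/q'}\le m_q.
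\end{align*}
The vectors $c$ were arbitrary, so this and (\ref{SMALL}) give $\limsup_pN_p(q)\le m_q+(3\delta)^{\theta/4}$. Now let $\delta\to0$.
\end{proof}

\begin{corollary}\label{UPPER}
We have $L(G_p,\cE_p)\le\log72$ for every prime $p$, and $\limsup_{p\to\infty}L(G_p,\cE_p)\le1-\gamma$.
\end{corollary}
\begin{proof}
Lemma \ref{DIFF} gives $L(G_p,\cE_p)\le\frac{2q}{q-2}\log N_p(q)$. The choice $q=4$ proves the first assertion. For $2<q<4$ we get
\begin{align*}
\limsup_{p\to\infty}L(G_p,\cE_p)\le\frac2{q-2}\log\int\limits_0^\infty x^{q/2}e^{-x}\,dx.
\end{align*}
As $q\to2$, the right side tends to $\int_0^\infty xe^{-x}\log x\,dx=1-\gamma$.
\end{proof}

\section{Optimality among All Compact Groups}\label{LOWER}
Let $L(G)$ be the infimum of $L(G,\cE)$ over all Peter-Weyl bases. We use three elementary facts.
\begin{enumerate}[\upshape(a)]
\item We have $L(G)\ge L(G/N)$ for every closed normal subgroup $N$, since a Peter-Weyl basis of $G$ contains one of $G/N$.
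\item If a unit vector $f$ is supported in a set of measure $\mu$, then $-S(f)\ge\log(1/\mu)$ by Jensen's inequality.
\item The character $\chi_\pi$ has $d_\pi$ coefficients equal to $d_\pi^{-1/2}$ in every Peter-Weyl basis. So a central unit vector $f=\sum c_\pi\chi_\pi$ satisfies
\begin{align}\label{CENTRAL}
S_\cE(f)=\sum_\pi|c_\pi|^2\log\frac{d_\pi}{|c_\pi|^2}\quad\text{for every }\cE.
\end{align}
\end{enumerate}
All our test functions will be central.

\begin{proposition}\label{CONN}
If the identity component of $G$ is not abelian, then $L(G)=\infty$.
\end{proposition}
\begin{proof}
Replacing $G$ by its image in a suitable finite dimensional representation, we may assume that $G$ is a Lie group. Its dimension $n$ then exceeds its rank $r$. Fix an $\operatorname{Ad}(G)$-invariant inner product on the Lie algebra. The associated nonnegative Laplacian acts on the matrix elements of $\pi$ by a scalar $\lambda_\pi$. For $R\ge1$,
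\begin{align*}
\sum_{\lambda_\pi\le R^2}d_\pi^2=O(R^n),\qquad\sum_{\lambda_\pi\le R^2}1=O(R^r).
\end{align*}
The first estimate is Weyl's law. The second follows by counting highest weights of the identity component $G^\circ$, since an irreducible representation of $G^\circ$ occurs in at most $[G:G^\circ]$ elements of $\widehat G$. By the Cauchy-Schwarz inequality, $\sum_{\lambda_\pi\le R^2}d_\pi=O(R^{(n+r)/2})$.

Take a smooth radial bump function on the Lie algebra, dilate it to a small radius $\delta$, transfer it to $G$ by the exponential map, and normalize it. The result is a central unit vector $f=\sum c_\pi\chi_\pi$ such that
\begin{align*}
-S(f)\ge n\log(1/\delta)-O(1),\qquad\sum_\pi|c_\pi|^2\lambda_\pi=\|\nabla f\|_2^2=O(\delta^{-2}).
\end{align*}
By (\ref{CENTRAL}) and Jensen's inequality,
\begin{align*}
S_\cE(f)\le\delta^2\sum_\pi|c_\pi|^2\lambda_\pi+\log\sum_\pi d_\pi e^{-\delta^2\lambda_\pi}\le\frac{n+r}2\log(1/\delta)+O(1).
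\end{align*}
So $L(G)\ge\frac{n-r}2\log(1/\delta)-O(1)$, and we let $\delta\to0$.
\end{proof}

The next proposition shows in particular that Theorem \ref{KPT} is sharp within a factor of two for every finite group.

\begin{proposition}\label{FIN}
If $G$ is finite, then $L(G)\ge\frac12\log d(G)$. If $G$ is also nonabelian, then $L(G)\ge\frac23\log2>1-\gamma$.
\end{proposition}
\begin{proof}
The normalized indicator of the identity has $|c_\pi|^2=d_\pi^2/|G|$. Hence (\ref{CENTRAL}) gives
\begin{align}\label{PLANCH}
L(G)\ge\sum_\pi\frac{d_\pi^2}{|G|}\log d_\pi.
\end{align}
Fix $\rho\in\widehat G$, and let $M_{\pi\sigma}$ be the multiplicity of $\sigma$ in $\pi\otimes\rho$. The numbers $M_{\pi\sigma}d_\pi d_\sigma/(d_\rho|G|)$ form a probability distribution whose two marginals are the Plancherel measure $d_\pi^2/|G|$. On its support $\rho$ occurs in $\overline\pi\otimes\sigma$, so $\log d_\rho\le\log d_\pi+\log d_\sigma$. Taking expectations proves the first assertion.

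Let $G'$ be the commutator subgroup. The representations of degree one have Plancherel mass $1/|G'|$, so (\ref{PLANCH}) proves the second assertion when $|G'|\ge3$. If $G'=\{1,z\}$, then $z$ is central, and we test with the normalization $f$ of $\mathbf 1_{\{1\}}-\mathbf 1_{\{z\}}$. Here $-S(f)=\log(|G|/2)$. Also $|c_\pi|^2=2d_\pi^2/|G|$ if $\pi(z)=-I$, and $c_\pi=0$ otherwise. Every $\pi$ with $\pi(z)=-I$ has $d_\pi\ge2$, so (\ref{CENTRAL}) gives $L(G)\ge\log2$.
\end{proof}

We need one more ingredient, which is the Erd\H os-Rado sunflower argument \cite{ER} applied to subgroups.

\begin{lemma}\label{SUN}
For positive integers $N,k$ there is $M(N,k)$ with the following property. Among any $M(N,k)$ distinct subgroups of order at most $N$ in an abelian group, there are $C_1,\dots,C_k$ with a common proper subgroup $C_0$ such that the sum of the groups $C_i/C_0$ is direct.
\end{lemma}
\begin{proof}
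We use induction on $N$, starting with $M(1,k)=2$. Given $M$ subgroups, choose a maximal family of nontrivial ones whose sum is direct. If it has at least $k$ members, take $C_0=0$. Otherwise its sum has order less than $N^k$ and meets every nontrivial member nontrivially. So some $x\ne0$ lies in at least $(M-1)/N^k$ members. Their images modulo $\langle x\rangle$ are distinct and have order at most $N/2$. The induction hypothesis applies to them if $M$ is large enough.
\end{proof}

\begin{theorem}\label{LOW}
Let $\varepsilon>0$. If a compact group $G$ satisfies $L(G)<1-\gamma-\varepsilon$, then $d(G)$ is bounded in terms of $\varepsilon$ alone.
\end{theorem}
\begin{proof}
By Proposition \ref{CONN}, the identity component $T$ of $G$ is abelian. By Proposition \ref{FIN}, every finite quotient of the profinite group $\Gamma\coloneqq G/T$ is abelian, so $\Gamma$ is abelian. It acts on $\Lambda=\widehat T$ by conjugation. The $T$-weights of an irreducible representation of $G$ form one orbit, and every orbit arises in this way. In particular the orbits are finite.

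\textbf{Step 1: all weights have multiplicity one.} Let $\pi\in\widehat G$ have the orbit of weights $O$, each of multiplicity $m$, so that $d_\pi=m|O|$. Since $\Gamma$ is abelian, all points of $O$ have the same stabilizer $G_O$ in $G$, and $\chi_\pi$ vanishes outside $G_O$. By Clifford's theorem, $G_O$ acts on the weight space of $a\in O$ by an irreducible representation $\sigma_a$.

Let $Z$ be the subgroup on which $\sigma_a$ is scalar. It contains $T$, so it is normal in $G$ and does not depend on $a$. If $x\in G_O\setminus Z$, Schur's lemma gives $y\in G_O$ such that $\sigma_a(x)$ and $\sigma_a(y)$ do not commute. Their commutator lies in $\sigma_a(T)$, so it is a scalar $\lambda\ne1$. Thus $\sigma_a(x)$ is conjugate to $\lambda\sigma_a(x)$ and has trace zero. On $Z$ the trace has modulus $m$, so the orthogonality relations give $[G_O:Z]=m^2$. Therefore $\chi_\pi$ is supported in a set of measure $1/(m^2|O|)$, while $S_\cE(\chi_\pi)=\log(m|O|)$. This gives $L(G)\ge\log m$, and hence $m=1$.

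For $x\in G_O$, let $\epsilon_a(x)$ be the eigenvalue of $\pi(x)$ on the weight space of $a$, and put
\begin{align*}
h_x(t)\coloneqq|O|^{-1/2}\chi_\pi(tx)=|O|^{-1/2}\sum_{a\in O}\epsilon_a(x)t^a.
\end{align*}
Integrating over the cosets of $T$ shows that $-S(\chi_\pi)-\log|O|$ is the average of $-S(h_x)$ over $G_O$. Consequently
\begin{align}\label{TEST}
L(G)\ge\inf_{x\in G_O}\big(-S(h_x)\big)\quad\text{for every }\pi\in\widehat G.
\end{align}

\textbf{Step 2: the simple constituents of the action have bounded order.} By Maschke's theorem, $\Lambda\otimes\mathbb Q$ is a direct sum of simple rational representations of finite quotients of $\Gamma$. Such representations correspond bijectively to the finite cyclic subgroups $C=\langle\psi\rangle$ of $\widehat\Gamma$. The one attached to $C$ is $V_C=\mathbb Q(\zeta_n)$, $n=|C|$, with $\Gamma$ acting through multiplication by $\psi$. Let $\mathcal C$ be the set of nontrivial $C$ which occur. For $C\in\mathcal C$, choose a nonzero $a_C\in\Lambda$ in a copy of $V_C$. It has stabilizer $C^\perp$, and its orbit $O_C$ has $n$ elements.

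The orbit $O_C$ generates a copy of $\Z[\zeta_n]$, on which the action has type $(n,\lceil n/\varphi(n)\rceil)$. Here $n/\varphi(n)\le1+\log_2n$. By Corollary \ref{CLT}, any sequence of orbit sums for these actions with $n\to\infty$ has a subsequence converging to a centered Gaussian $g$ in $\mathbb C$ with $\mathbb E|g|^2=1$. Along this subsequence $-S$ tends to $\mathbb E|g|^2\log|g|^2$.

The variable $|g|^2$ has the law of $\lambda X^2+(1-\lambda)Y^2$, where $0\le\lambda\le1$ and $X,Y$ are independent standard real Gaussians. The quantity $\mathbb E|g|^2\log|g|^2$ is convex in $\lambda$ and symmetric about $\lambda=1/2$, where it equals $1-\gamma$. So there is $N=N(\varepsilon)$ such that every such orbit sum $h$ with $n>N$ has $-S(h)\ge1-\gamma-\varepsilon$. By (\ref{TEST}), every $C\in\mathcal C$ has order at most $N$.

\textbf{Step 3: the set $\mathcal C$ has bounded size.} Fix an integer $k\ge4N^2(1+\log N)$, and suppose that $|\mathcal C|\ge M(N,k)$. Take $C_1,\dots,C_k\in\mathcal C$ and $C_0$ as in Lemma \ref{SUN}. Put $n_0=|C_0|\le N$ and $s_i=|C_i/C_0|\in[2,N]$. The chosen copies of the $V_{C_i}$ are simple and pairwise nonisomorphic, so their sum is direct. Hence $a=a_{C_1}+\dots+a_{C_k}$ has stabilizer $(C_1+\dots+C_k)^\perp$, and its orbit $O$ has $n_0s_1\cdots s_k$ elements.

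The subgroup $C_0^\perp$ of $\Gamma$ has index $n_0$ and contains the stabilizers of $a$ and of all the $a_{C_i}$. So it splits $O$ into $n_0$ orbits of size $s_1\cdots s_k$, and it splits $O_{C_i}$ into orbits of size $s_i$. The $j$th piece of $O$ is contained in a sumset $O_{1j}+\dots+O_{kj}$ of pieces $O_{ij}\subset O_{C_i}$. Comparing sizes, it equals this sumset.

Choose $\pi_i\in\widehat G$ with the weights $O_{C_i}$. All weights of $\pi_1\otimes\dots\otimes\pi_k$ have multiplicity one, so the weight spaces indexed by $O$ span an irreducible subrepresentation $\pi$. For $x\in G_O$, the eigenvalues of $\pi(x)$ on these spaces are products of the corresponding eigenvalues of the $\pi_i(x)$. Therefore
\begin{align*}
h_x=n_0^{-1/2}\sum_{j=1}^{n_0}g_{1j}\cdots g_{kj},
\end{align*}
where $g_{ij}$ has spectrum $O_{ij}$ and coefficients of modulus $s_i^{-1/2}$. For fixed $j$, the functions $g_{1j},\dots,g_{kj}$ are independent random variables on $T$, because their spectra generate subgroups whose sum is direct.

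Let $g=g_{ij}$, and give $\Lambda$ a translation-invariant total order. The difference of the largest and the smallest frequency of $g$ arises from only one pair of frequencies. So $|g|^2-1$ has a Fourier coefficient of modulus $1/s_i$, and
\begin{align*}
\frac1N\le\big\||g|^2-1\big\|_1\le2\,\big\||g|-1\big\|_2=2\sqrt{2-2\|g\|_1}.
\end{align*}
Thus $\|g\|_1\le1-1/(8N^2)$, and $\|h_x\|_1\le\sqrt N\,e^{-k/(8N^2)}$. By Jensen's inequality,
\begin{align*}
-S(h_x)\ge-2\log\|h_x\|_1\ge\frac k{4N^2}-\log N\ge1.
\end{align*}
This contradicts (\ref{TEST}) and the assumption on $L(G)$. Hence $|\mathcal C|<M(N,k)$.

By Steps 2 and 3, $\Gamma$ acts on $\Lambda$ through a group of order at most $N^{M(N,k)}$. By Step 1, every degree of $G$ is the size of an orbit. So $d(G)\le N^{M(N,k)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN}]
Part (ii) is Theorem \ref{LOW}. It gives $L(G_p,\cE_p)\ge1-\gamma$, so part (i) follows from Lemma \ref{PW} and Corollary \ref{UPPER}.

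For part (iii), let $d(G)=\infty$. If $G$ is connected or Lie, its identity component has finite index. This component cannot be abelian, since the degrees would then be at most that index. So Proposition \ref{CONN} applies. If $G$ is totally disconnected, every irreducible representation factors through a finite quotient, and Proposition \ref{FIN} applies to these quotients.
\end{proof}

The gap between (\ref{OLD}) and the true loss is already visible for Lie groups. Keeping only the first summand of $\Lambda_p$ gives a quotient of $G_p$, and Theorem \ref{MAIN} yields the following.

\begin{corollary}
Let $K_p=\mathbb T^{p-1}\rtimes\Z/p\Z$, where $\mathbb T^{p-1}$ is the dual of $\Z[\zeta_p]$. Then $d(K_p)=p$, whereas $L(K_p)\to1-\gamma$ as $p\to\infty$ through the primes.
\end{corollary}

The choice of basis is essential in these examples. If bases of $T_p$-weight vectors are used, then $\sqrt{d_\pi}\,\pi_{1,1}$ is supported in a set of measure $1/d_\pi$, so the loss is $\log p$ for $K_p$ and infinite for $G_p$. We do not know whether some group with $d(G)=\infty$ has loss exactly $1-\gamma$.

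\begin{thebibliography}{99}
\bibitem{ABBG} R. Adamczak, A. Bednorz, W. Bednorz and P. Godlewski. Sharp entropy uncertainty for Haar bases. arXiv:2612.47349.
\bibitem{ALPZ} R. Adamczak, R. Lata\l a, Z. Pucha\l a and K. \.Zyczkowski. Asymptotic entropic uncertainty relations. \textit{J. Math. Phys.}, 57:032204, 2016.
\bibitem{BARTHE} F. Barthe. On a reverse form of the Brascamp-Lieb inequality. \textit{Invent. Math.}, 134:335--361, 1998.
\bibitem{CK} J. Crann and M. Kalantar. An uncertainty principle for unimodular quantum groups. arXiv:1404.1276, 2014.
\bibitem{DH} Z. Dvir and G. Hu. Sylvester-Gallai for arrangements of subspaces. arXiv:1412.0795, 2014.
\bibitem{DSW} Z. Dvir, S. Saraf and A. Wigderson. Improved rank bounds for design matrices and a new proof of Kelly's theorem. arXiv:1211.0330, 2012.
\bibitem{ER} P. Erd\H os and R. Rado. Intersection theorems for systems of sets. \textit{J. London Math. Soc.}, 35:85--90, 1960.
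\bibitem{FOLLAND} G. B. Folland. \textit{A Course in Abstract Harmonic Analysis}. CRC Press, 1995.
\bibitem{FORSTER} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \textit{J. Comput. System Sci.}, 65:612--625, 2002.
\bibitem{FL} R. L. Frank and E. H. Lieb. Entropy and the uncertainty principle. \textit{Ann. Henri Poincar\'e}, 13:1711--1717, 2012.
\bibitem{HIRSCHMAN} I. I. Hirschman, Jr. A note on entropy. \textit{Amer. J. Math.}, 79:152--156, 1957.
\bibitem{KRISHNA} K. Mahesh Krishna. Continuous Krishna-Parthasarathy entropic uncertainty principle. arXiv:2405.08003, 2024.
\bibitem{KP} M. Krishna and K. R. Parthasarathy. An entropic uncertainty principle for quantum measurements. \textit{Sankhy\=a Ser. A}, 64:842--851, 2002.
\bibitem{MU} H. Maassen and J. B. M. Uffink. Generalized entropic uncertainty relations. \textit{Phys. Rev. Lett.}, 60:1103--1106, 1988.
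\bibitem{YOUN} S.-G. Youn. Entropic uncertainty relations under localizations on discrete quantum groups. arXiv:1804.01199, 2018.
\end{thebibliography}

\end{document}
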